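# An electrostatic limit law for the randomised Itoh–Abe method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomised Itoh–Abe method is a derivative-free scheme whose accumulation points are almost surely Clarke stationary. We determine how fast its iterates approach a nonsmooth minimiser, and from where. Let $K$ be the polar of the subdifferential at the minimiser. At a regular sharp minimiser, the rescaled iterates are almost surely distributed like electric charge on the conductor $K$. The error after $k$ steps is asymptotic to $C/k$, where $C$ is an explicit multiple of the ratio of the capacity of $K$ to its volume. At a nondegenerate minimiser on a nonsmooth ridge, the rate depends on the codimension $m$ of the ridge. The error is $k^{-2+o(1)}$ for $m=1$, while the cumulative error grows like $\log\log k$ for $m=2$ and like $\log k$ for $m\ge3$. In the last two cases we find the exact constant and the limit law of the iterates. The results hold for every time step and every choice of root in the implicit equation, and the objective need not be convex.

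## 1 Introduction

Let $V:\mathbb R^n\to\mathbb R$, $n\ge2$, be locally Lipschitz continuous and bounded below, and suppose that we wish to minimise $V$ from function values alone. Riis, Ehrhardt, Quispel and Schönlieb [15] proposed the randomised Itoh–Abe method for this task. For coercive $V$, they proved that all of its accumulation points are almost surely Clarke stationary.

We ask what happens once the method has found a minimiser at which $V$ is not differentiable. *How are the iterates distributed around the minimiser, and at what exact rate do they approach it?*

### 1.1 The randomised Itoh–Abe method

Fix $\tau>0$, and let $(d^k)_{k\ge0}$ be independent and uniform on $S^{n-1}$. The update is

$$
x^{k+1}=x^k+td^k,\quad\text{where } t\neq0 \text{ solves }\quad V(x^k+td^k)-V(x^k)=-\frac{t^2}{\tau}, \tag{1.1}
$$

and $x^{k+1}=x^k$ if there is no such root. We call $x^{k+1}-x^k$ a *step*. If there are several roots, any measurable function of $d^0,\dots,d^k$ may choose among them. As in [15], the intermediate value theorem provides a root whenever $V(x^k+td^k)-V(x^k)<-t^2/\tau$ for some $t$.

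Throughout, $x^*$ is a strict local minimiser, $x^0\ne x^*$, and

$$
h_k=V(x^k)-V(x^*),\qquad \Omega^*=\{x^k\to x^*\}.
$$

Our results hold almost surely on $\Omega^*$. By [15, Section 3], this event has probability one if $V$ is coercive and $x^*$ is the only Clarke stationary point in $\{V\le V(x^0)\}$.

### 1.2 Dissipation and electrostatics

Near a sharp minimiser, the level set at height $h$ has diameter of order $h$. By (1.1), one step lowers $V$ by only $O(h^2)$. To leading order, the method therefore moves along random chords of a fixed level set.

This walk leaves the electrostatic equilibrium measure invariant. Moreover, the mean squared length of the chords from a given point is a Newtonian potential, and by (1.1) squared length is exactly what the method dissipates. These two facts give the rate in closed form. On a ridge, the same walk takes place in the cross-section and is coupled to a slow diffusion along the ridge.

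### 1.3 Related literature

The closest work is [15], which proves no rates. Ehrhardt et al. [5] obtained an $O(1/k)$ bound for smooth convex functions, and linear convergence for smooth functions with the Polyak–Łojasiewicz property. Bregman variants of the method appear in [1].

For other derivative-free methods on nonsmooth problems, worst-case upper bounds are given by Nesterov and Spokoiny [13] and by Palmieri et al. [14]. Davis et al. [3] proved Gaussian limit laws for stochastic first-order methods near an active manifold. We know of no earlier exact rate or limit law for the Itoh–Abe method at a nonsmooth minimiser.

The chord walk on a *fixed* convex body is classical. Its kernel is the double layer kernel of Neumann and Robin, and Mascagni and Simonov [11] used its invariant measure to compute capacities. It differs from the stochastic billiard with the cosine law [4], which preserves surface measure. We reprove the facts that we need, since our bodies may have arbitrary corners.

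Three techniques are borrowed. Averaging through occupation measures follows Kurtz [7], and weighted empirical measures follow Lamberton and Pagès [8]. The logarithmic test function that excludes mass on a boundary comes from the theory of stochastic persistence [16].

### 1.4 Contributions

Let $m=\dim\partial V(x^*)$. Under the assumptions of Sections 3 and 4, we prove the following.

| Minimiser | Almost sure behaviour on $\Omega^*$ | Result |
|---|---|---|
| sharp, $m=n$ | $h_k\sim C/k$ | Theorem 3.3 |
| ridge, $3\le m<n$ | $h_k=k^{-1+o(1)}$ and $\sum_{j<k}h_j\sim C\log k$ | Theorem 4.2 |
| ridge, $m=2<n$ | $h_k=k^{-1+o(1)}$ and $\sum_{j<k}h_j\sim C\log\log k$ | Theorem 4.2 |
| ridge, $m=1$ | $h_k=k^{-2+o(1)}$ | Theorem 4.7 |

In the first three cases, both the constant $C$ and the limit law of the rescaled iterates are explicit. In particular, no time step recovers the linear rate of the smooth theory.

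Section 2 treats chords of convex bodies. Sections 3 and 4 treat sharp minimisers and ridges, respectively. Section 5 contains examples, and Section 6 concludes.

## 2 Chords of convex bodies

We write $|\cdot|$ for the Euclidean norm and $\sigma_m$ for the area of the unit sphere in $\mathbb R^m$. The letter $C$ denotes positive constants that may change from line to line.

### 2.1 Slopes and chords

A *gauge* on $\mathbb R^m$ is a convex, positively homogeneous function $f$ that is positive away from $0$. Let $m\ge2$, $K=\{f\le1\}$, $\theta\in\partial K$ and $w\ne0$. The slope

$$
s(t;w)=\frac{f(\theta+tw)-1}{t},\qquad t\neq0,
$$

is nondecreasing in $t$. We let $s(0;w)$ stand for any number between the one-sided limits $-f'(\theta;-w)$ and $f'(\theta;w)$. Set

$$
\lambda(w)=\lambda(\theta,w)=\inf\{t\ne0: s(t;w)>0\}.
$$

Then $0$ is a value of $s(\lambda(w);w)$, we have $|\lambda(w)||w|\le\operatorname{diam}K$, and

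$$
s(t;w)>0\implies t\ge\lambda(w),\qquad s(t;w)<0\implies t\le\lambda(w). \tag{2.1}
$$

Homogeneity of $f$ gives

$$
s(t;w)+e=s\Big(\frac{t}{1-te};\,w+e\theta\Big)\qquad\text{whenever } te<1. \tag{2.2}
$$

Call $w$ *transversal* if $f'(\theta;w)$ and $f'(\theta;-w)$ are both nonzero. Almost every $w$ is transversal, because $f'(\theta;w+e\theta)=f'(\theta;w)+e$. For such $w$, the slope $s(t;w)$ has the sign of $t-\lambda(w)$ for all $t\ne0$. The line $\theta+\mathbb Rw$ then meets $K$ in the chord $[\theta,\theta+\lambda(w)w]$, which may be a single point when $\theta$ is a corner.

Slopes at a fixed $t\neq0$ depend continuously on the data. Hence (2.1) shows that

$$
(f,\theta,w)\mapsto\lambda\ \text{ is continuous wherever $w$ is transversal}, \tag{2.3}
$$

where gauges converge locally uniformly. We also need a quantitative version in the mean, which requires no smoothness of $K$.

**Lemma 2.1.** *Suppose $C_0^{-1}|\cdot|\le f\le C_0|\cdot|$. There is $C=C(C_0,m)$ with the following property. Let $0<\eta\le R/C$, and let $t(w)$ be measurable on a measurable subset $S$ of the shell $\{R\le|w|<2R\}$. If $|t(w)|\le C_0/R$ and $|s(t(w);w)|<\eta$ on $S$, then*

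$$
\int_S|t(w)-\lambda(w)|\,dw\le C\eta R^{m-2}.
$$

*Proof.* Suppose $t=O(1/R)$ and $|s(t;w)|<\eta$. By (2.2) with $e=\pm\eta$ and (2.1), we have $\lambda(w+\eta\theta)\le t/(1-t\eta)$ and $t/(1+t\eta)\le\lambda(w-\eta\theta)$. Hence

$$
t\in\big[\lambda(w+\eta\theta)-C\eta R^{-2},\ \lambda(w-\eta\theta)+C\eta R^{-2}\big].
$$

This applies to $t(w)$ on $S$, and to $\lambda(w)$ on the whole shell. The length of the interval is therefore nonnegative on the shell, and it bounds $|t(w)-\lambda(w)|$ on $S$.

Integrate this length over the shell. The terms $C\eta R^{-2}$ contribute $O(\eta R^{m-2})$. The rest is the difference of the integrals of $\lambda$ over two translates of the shell. Their symmetric difference has volume $O(\eta R^{m-1})$, and $|\lambda|\le C/R$ on it. ∎

### 2.2 The equilibrium measure

The *equilibrium measure* $\mu_K$ is the probability measure on $K$ of least Newtonian energy, or least logarithmic energy if $m=2$. It is carried by $\partial K$, and its potential is constant on the interior of $K$ [9, Chapter II]. Define

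$$
\frac1{\operatorname{cap}K}=\int|y-\theta|^{2-m}\,\mu_K(d\theta)\quad(y\in\operatorname{int}K),\qquad D_K=\frac{4\operatorname{vol}K}{\sigma_m\operatorname{cap}K}.
$$

For $m\ge3$, $\operatorname{cap}K$ is the Newtonian capacity, normalised to be $1$ for the unit ball. For $m=2$, our convention gives $\operatorname{cap}K=1$ for every $K$.

With $d$ uniform on $S^{m-1}$ and $\lambda=\lambda(\theta,d)$, define

$$
Q\varphi(\theta)=\mathbb E\,\varphi(\theta+\lambda d),\qquad b_1(\theta)=\mathbb E\langle\theta,\lambda d\rangle,\qquad b_2(\theta)=\mathbb E\lambda^2 .
$$

By (2.3), the Markov kernel $Q$ preserves continuity on $\partial K$, and $b_1,b_2$ are continuous.

**Proposition 2.2.** *The measure $\mu_K$ is the only $Q$-invariant probability measure on $\partial K$. Moreover, $\int b_2\,d\mu_K=D_K$ and $\int b_1\,d\mu_K=-D_K/2$.*

*Proof.* The directions $d$ and $-d$ give the same chord. For $\varphi\in C^1(\mathbb R^m)$, polar coordinates about $\theta$ therefore give

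$$
Q\varphi(\theta)-\varphi(\theta)=\frac2{\sigma_m}\int_K\frac{\langle\nabla\varphi(y),y-\theta\rangle}{|y-\theta|^m}\,dy. \tag{2.4}
$$

The field $\int(y-\theta)|y-\theta|^{-m}\mu_K(d\theta)$ is a multiple of the gradient of the potential, so it vanishes inside $K$. By Fubini's theorem, $\mu_K$ is invariant.

Taking $\varphi=|\cdot-\theta|^2$ in (2.4) gives

$$
b_2(\theta)=\frac4{\sigma_m}\int_K|y-\theta|^{2-m}\,dy,
$$

whose $\mu_K$-average is $D_K$. Invariance applied to $\varphi=|\cdot|^2$ gives $\int(2b_1+b_2)\,d\mu_K=0$.

We turn to uniqueness. Away from $\theta$, the measure $Q(\theta,\cdot)$ has surface density $2\langle y-\theta,\mathbf n(y)\rangle/(\sigma_m|y-\theta|^m)$, where $\mathbf n$ is the outer normal. This density vanishes only if $\theta$ lies in the tangent hyperplane at $y$.

Let a nonzero finite invariant measure be carried by a Borel set $S$. It is then also carried by $S_1=\{\theta:Q(\theta,S)=1\}$, so some $\theta\in S_1$ has $Q(\theta,S_1)=1$. The chords from $\theta$ to $S_1$ cover almost all of $K$, so $S_1$ contains $m+1$ affinely independent points. No hyperplane contains all of them, and hence $S$ has full surface measure.

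Thus no two nonzero finite invariant measures are mutually singular. The positive and negative parts of a difference of invariant probability measures are invariant and have equal mass, so both vanish. ∎

## 3 The method at a sharp minimiser

### 3.1 Preliminaries

The following conventions apply here and in Section 4. We take $x^*=0$ and $V(x^*)=0$, and write $\mathbb E_k$ for expectation given $d^0,\dots,d^{k-1}$. A random line through a nonzero point almost surely misses $0$, so $x^k\neq0$ for all $k$.

We may assume that all iterates lie in a fixed, arbitrarily small ball $U$ about $0$. To see this, choose $0<\bar h<\min_{\partial U}V$, and replace $V$ by $\max\{V,\bar h\}$ outside $U$. Steps within $U\cap\{V<\bar h\}$ remain steps for the new function, and steps for the new function cannot leave this set. On $\Omega^*$, the original iterates lie in this set from some time $k_0$ on. For each of the countably many values of $k_0$, we condition on the past, restart at $k_0$, and switch to steps for the new function if the original sequence would leave $U$.

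We use the following form of the strong law for square integrable martingales [18, Sections 12.13–12.14].

**(SL)** *Let $\gamma_k\ge0$ be bounded and determined by $d^0,\dots,d^{k-1}$, and put $\Gamma_k=\sum_{j<k}\gamma_j$. Let $X_k$ be determined by $d^0,\dots,d^k$, with $\mathbb E_kX_k^2\le C\gamma_k$. Almost surely, $\sum_{j<k}(X_j-\mathbb E_jX_j)$ converges if $\Gamma_\infty<\infty$, and is $o(\Gamma_k)$ if $\Gamma_\infty=\infty$.*

### 3.2 Rate and limit law

**Definition 3.1.** The point $x^*=0$ is a *regular sharp minimiser* if $0\in\operatorname{int}\partial V(0)$, and $V$ is Clarke regular and semismooth at $0$. Semismoothness [12] means that $\langle g_j,u\rangle\to V'(0;u)$ whenever $u_j\to u$, $r_j\downarrow0$ and $g_j\in\partial V(r_ju_j)$.

Every composition of a finite convex function with a $C^1$ map is regular and semismooth [2, 12]. At a regular sharp minimiser, $f=V'(0;\cdot)$ is the support function of $\partial V(0)$. Hence $f$ is a gauge, $K=\{f\le1\}$ is the polar of $\partial V(0)$, and $V(x)=f(x)+o(|x|)$.

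**Lemma 3.2.** *Let $0$ be a regular sharp minimiser. Let $x_j=r_j\theta_j$ with $0<r_j\to0$ and $\theta_j\to\theta$ in $\partial K$, and let $d\in S^{n-1}$ be transversal at $\theta$. If $r_jt_jd$ is a step from $x_j$ along $d$, then $t_j\to\lambda(\theta,d)$.*

*Proof.* Since $V$ is comparable to $f$ on $U$, the $t_j$ are bounded. Dividing (1.1) by $r_j$ shows that every limit point $t$ satisfies $f(\theta+td)=1$, so $t\in\{0,\lambda(\theta,d)\}$. It remains to exclude $t=0$ when $\lambda(\theta,d)\ne0$. Replacing $d$ by $-d$ if necessary, we may then assume $f'(\theta;d)<0$.

We claim that there is $\varepsilon>0$ such that, for all large $j$,

$$
\langle g,d\rangle\le-\varepsilon\qquad\text{for all } |t|\le\varepsilon \text{ and } g\in\partial V(x_j+r_jtd).
$$

Otherwise, along a subsequence, subgradients at points $r_ju_j$ with $u_j\to\theta$ converge to some $g$ with $\langle g,d\rangle\ge0$. Outer semicontinuity gives $g\in\partial V(0)$, and semismoothness gives $\langle g,\theta\rangle=f(\theta)$. Thus $g\in\partial f(\theta)$, so $\langle g,d\rangle\le f'(\theta;d)<0$, a contradiction.

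By Lebourg's mean value theorem [2, Theorem 2.3.7], the quotient $(V(x_j+r_jtd)-V(x_j))/(r_jt)$ is at most $-\varepsilon$ for $0<|t|\le\varepsilon$. At a root it equals $-r_jt/\tau$. For large $j$, a root therefore exists and every root has $|t|>\varepsilon$. ∎

**Theorem 3.3.** *Let $x^*$ be a regular sharp minimiser, and let $K$ be the polar of $\partial V(x^*)$. Almost surely on $\Omega^*$,*

$$
\lim_{k\to\infty}k\big(V(x^k)-V(x^*)\big)=\frac{\tau}{D_K}=\frac{\tau\sigma_n}{4}\,\frac{\operatorname{cap}K}{\operatorname{vol}K},
$$

*and the empirical measures of the points $j(x^j-x^*)$, $j<k$, converge weakly to the equilibrium measure of $(\tau/D_K)K$.*

*Proof.* Write $x^j=r_j\theta^j$ with $r_j=f(x^j)$, and $x^{j+1}=x^j+r_jt_jd^j$. The $t_j$ are uniformly bounded. On $\Omega^*$, for every continuous $\varphi$,

$$
\mathbb E_j\varphi(\theta^{j+1})-Q\varphi(\theta^j)\to0,\qquad \mathbb E_jt_j^2-b_2(\theta^j)\to0. \tag{3.1}
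$$

Indeed, along any subsequence on which $\theta^j$ converges, this follows from Lemma 3.2 and dominated convergence.

Apply (SL) with $\gamma_j=1$ to $\varphi(\theta^{j+1})-\varphi(\theta^j)$, for a countable dense set of functions $\varphi$. By (3.1), every weak limit point of $k^{-1}\sum_{j<k}\delta_{\theta^j}$ is $Q$-invariant. By Proposition 2.2, these measures converge to $\mu_K$. A second application of (SL) gives $k^{-1}\sum_{j<k}t_j^2\to D_K$.

Since $h_j/r_j\to1$ and $h_{j+1}=h_j-r_j^2t_j^2/\tau$,

$$
\frac1{h_{j+1}}-\frac1{h_j}=\frac{r_j^2t_j^2}{\tau h_jh_{j+1}}=\frac{t_j^2}\tau+o(1).
$$

Summing gives $kh_k\to\tau/D_K$. Finally, $jx^j=(\tau/D_K+o(1))\theta^j$. ∎

**Remark 3.4.** The implementation in [15] lets the line search choose $\tau_k\in[\tau_{\min},\tau_{\max}]$. The same proof applies to any such measurable choice. The $\theta^j$ still equidistribute according to $\mu_K$, and all limit points of $kh_k$ lie in $[\tau_{\min}/D_K,\tau_{\max}/D_K]$.

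## 4 The method at a minimiser on a ridge

Let $\mathbb R^n=T\oplus N$ be an orthogonal decomposition with $\dim N=m$ and $1\le m<n$. We write $x=x_T+x_N$, and $\Pi$ for the projection onto $T$.

**Assumption 4.1.** Near $x^*=0$ we have $V=W+f\circ F$, where:

1. $f$ is a gauge on $N$;
2. $F$ is a $C^3$ map into $N$, $F(0)=0$, and $DF(0)$ is the orthogonal projection onto $N$;
3. $W$ is $C^3$, $W(0)=0$, $\nabla W(0)=0$, and $q(z)=\frac12\langle\nabla^2W(0)z,z\rangle$ is positive definite on $T$.

This is a nondegenerate minimiser of a decomposable function in the sense of Shapiro [17], and the ridge $\{F=0\}$ is its active manifold [10]. Here $\partial V(0)=\partial f(0)\subset N$, so $K=\{f\le1\}$ is the polar of $\partial V(0)$ within $N$.

We record the position of an iterate along and across the ridge by

$$
z^k=\frac{x^k_T}{\sqrt{h_k}}\in T,\qquad \theta^k=\frac{F(x^k)}{f(F(x^k))}\in\partial K.
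$$

If $m\ge2$, a random line through a given point almost surely meets the ridge at no other point. On $\Omega^*$ the iterates move infinitely often, so they eventually leave the ridge and never return. Thus $\theta^k$ is defined for all large $k$. We define the earlier terms arbitrarily, and in the proof we may assume that $F(x^k)\neq0$ for all $k$.

Set

$$
Z=\{z\in T:q(z)\le1\},\qquad \omega(z)=(1-q(z))^m\exp\Big(\frac{(n-2)|z|^2}{2\tau}\Big).
$$

**Theorem 4.2.** *Let Assumption 4.1 hold with $m\ge2$. Put $L_k=(m-2)\log k$ if $m\ge3$, and $L_k=2\log\log k$ if $m=2$. Almost surely on $\Omega^*$, we have $h_k=k^{-1+o(1)}$ and, for every continuous $\varphi$ on $T\times\partial K$,*

$$
\frac1{L_k}\sum_{j<k}h_j\,\varphi(z^j,\theta^j)\longrightarrow\frac{\tau}{(n-2)D_K}\cdot\frac{\int_Z\int_{\partial K}\varphi(z,\theta)\,(1-q(z))^{-2}\omega(z)\,\mu_K(d\theta)\,dz}{\int_Z\omega(z)\,dz}.
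$$

The proof occupies Sections 4.1–4.3. The case $m=1$ is treated in Section 4.4.

### 4.1 The local model

In this subsection $m\ge1$. Consider a point $x\neq0$ near $0$, and let $h=V(x)$. If $v$ is a step from $x$, a prime marks a quantity evaluated at $x+v$. All estimates are uniform in $x$ and in the choice of root, and $o(\cdot)$ refers to $h\to0$.

Taylor's theorem gives $x_N=F(x)+O(|x|^2)$ and

$$
h=q(x_T)+f(F(x))+O(|x||F(x)|+|x|^3).
$$

Therefore

$$
|x_T|\le C\sqrt h,\qquad |x_N|+|F(x)|\le Ch. \tag{4.1}
$$

Every step consequently satisfies $|v|\le C\sqrt h$ and $|v_N|\le Ch$.

Let $J=DF(x)$ and $J^+=J^\top(JJ^\top)^{-1}$, and let $P=I-J^+J$ be the projection onto $\ker J$. We absorb the normal part of $\nabla W$ into the gauge by setting

$$
g=P\nabla W(x),\qquad f_x(y)=f(y)+\langle\nabla W(x),J^+y\rangle.
$$

Define also

$$
r=f_x(F(x)),\qquad a=\Pi\big(x-J^+F(x)\big),\qquad \rho=\frac rh,\qquad z=\frac a{\sqrt h}.
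$$

This $z$ differs from $x_T/\sqrt h$ by $O(\sqrt h)$, so it suffices to prove Theorem 4.2 with this definition. The number $r$ is comparable to $|F(x)|$, and

$$
\rho=1-q(z)+O(\sqrt h),\qquad g=\sqrt h\,\nabla q(z)+O(h). \tag{4.2}
$$

Since $f$ is Lipschitz, every small vector $v$ satisfies

$$
V(x+v)-V(x)=f_x(F(x)+Jv)-r+\langle g,v\rangle+O(|v|^2). \tag{4.3}
$$

The functions $a$ and $V-r=W-\langle\nabla W,J^+F\rangle$ are $C^2$, with derivatives $\Pi P+O(r)$ and $g+O(r)$. Since $h'-h=-|v|^2/\tau$, every step satisfies

$$
a'-a=\Pi Pv+O(r|v|+|v|^2),\qquad r'-r=-\langle g,v\rangle+O(r|v|+|v|^2). \tag{4.4}
$$

**Lemma 4.3.** *For $0<\eta\le1/2$, we have $\mathbb P(h'\le\eta h)\le C(\eta h)^{m/2}$. If $m\ge2$ and $r>0$, then also $\mathbb P(r'\le\eta r)\le C\eta h^{m/2}$.*

*Proof.* Write a nonzero step as $v=\ell(e+u)$, with $\ell=|v_T|$, a unit vector $e\in T$, and $u\in N$. Then $(e,u)=\pm(d_T,d_N)/|d_T|$. The vector $d_N/|d_T|$ has a bounded density on $N$ and is independent of $d_T/|d_T|$. It therefore suffices to bound the volume of the set of possible $u$ for each $e$.

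If $h'\le\eta h$, then $|v|^2\ge\tau h/2$, so $\ell\ge\sqrt h/C$. By (4.1) at $x+v$, two such steps differ by $O(\sqrt{\eta h})$ in $T$ and by $O(\eta h)$ in $N$. Thus $u=v_N/\ell$ lies in a set of diameter $O(\sqrt{\eta h})$. This proves the first bound.

For the second, write the ridge as a graph $x_N=\zeta(x_T)$ with $D\zeta(0)=0$. Put $y=x_N-\zeta(x_T)$, so that $|y|$ is comparable to $r$. Suppose $r'\le\eta r$. By (4.4), $r/2\le C\sqrt h|v|$. Also $|v_N|\le Cr+C\sqrt h\,\ell$. Hence $\ell$ lies in an interval $I=[r/(C\sqrt h),C\sqrt h]$.

The bound $|y'|\le C\eta r$ now gives

$$
|u-\Phi(\ell)|\le\frac{C\eta r}{\ell}\le C\eta\sqrt h,\qquad\text{where}\quad \Phi(\ell)=\frac{\zeta(x_T+\ell e)-\zeta(x_T)-y}{\ell}.
$$

Since $|d\Phi/d\ell|\le C(1+r/\ell^2)$, the curve $\Phi(I)$ has length $O(\sqrt h)$. Its $C\eta\sqrt h$-neighbourhood has volume $O(\eta^{m-1}h^{m/2})$. ∎

### 4.2 Moments of one step

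Now let $m\ge2$ and $r>0$, and put $\theta=F(x)/f(F(x))$. Define

$$
\Lambda=\begin{cases}1/(m-2),&m\ge3,\\[2pt] \frac12\log(1/h),&m=2,\end{cases}\qquad \gamma=h\Lambda,\qquad \delta=\sqrt h\,\big(\log(1/h)\big)^{1/4}.
$$

The vector $\vartheta=F(x)/r$ satisfies $f_x(\vartheta)=1$ and $\vartheta=\theta+O(\sqrt h)$. In this subsection, $s$ and $\lambda$ refer to the gauge $f_x$ and the point $\vartheta$. The objects $Q$, $b_1$, $b_2$ still refer to $K$.

Realise the direction as $G/|G|$, with $G$ standard Gaussian in $\mathbb R^n$. Put

$$
B=J+\vartheta g^\top,\qquad B^+=B^\top(BB^\top)^{-1},\qquad w=BG,\qquad G=G_0+B^+w.
$$

Then $G_0$ is standard Gaussian in $\ker B$. It is independent of $w$, whose covariance is $BB^\top=I+O(\sqrt h)$.

Let $A=\{|w|>\delta|G_0|\}$ and $\kappa=|G|/|w|$. The event $A$ excludes directions that are almost parallel to the ridge. On $A$ we have $1/2\le\kappa\le C/\delta$, so $\sqrt h\,\kappa=o(1)$. From $\mathbb P(|w|\le t|G_0|)\le Ct^m$ we obtain

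$$
\mathbb P(A^c)=O(\delta^m)=o(\gamma),\qquad \mathbb E[\kappa^2;A]=O(\Lambda),\qquad \mathbb E[\kappa^3;A]=O(1/\delta)=o(h^{-1/2}). \tag{4.5}
$$

**Lemma 4.4.** *On $A$ we have $|v|\le Cr\kappa$. With $\xi=Pv/r$ and $b=b_2-(m-2)b_1$,*

$$
\begin{aligned}
\mathbb E[\xi;A]&=-\Lambda\, b(\theta)\,g+o(\Lambda\sqrt h),\\
\mathbb E[\xi\xi^\top;A]&=\Lambda\, b_2(\theta)\,\Pi+o(\Lambda),\\
\mathbb E[|v|^2;A]&=r^2\Lambda\big((n-2)b_2(\theta)+o(1)\big).
\end{aligned}
$$

*Moreover, $\mathbb E\chi(\theta')=Q\chi(\theta)+o(1)$ for every continuous $\chi$ on $\partial K$.*

*Proof.* We first compare the step with a chord. Write $v=rtG$. By (1.1) and (4.3),

$$
s(t;JG)+\langle g,G\rangle=O(|v||G|). \tag{4.6}
$$

If there is no root, then $V'(x;\pm G)\ge0$. In that case (4.6) holds with $t=0$ and a suitable value of $s(0;JG)$.

On $A$, both $s(t;JG)$ and $JG-w$ are $O(\sqrt h|G|)=o(|w|)$. Since $|s(t;u)|\ge|u|/C-C/|t|$, it follows that $|t|\le C/|w|$, that is, $|v|\le Cr\kappa$. In particular $t\langle g,G\rangle=o(1)$. Identity (2.2) turns (4.6) into

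$$
s(\tilde t;w)=O(r\kappa^2|w|),\qquad\text{where}\quad \tilde t=\frac t{1-t\langle g,G\rangle}.
$$

Condition on $G_0$, and consider a dyadic shell $\{R\le|w|<2R\}$ that meets $A$. There $\kappa$ is comparable to $\kappa_R=1+|G_0|/R\le C/\delta$. Lemma 2.1 applies with $\eta=Cr\kappa_R^2R=o(R)$. The integral of $|\tilde t-\lambda(w)||G|$ over the part of the shell in $A$ is therefore at most $Cr\kappa_R^3R^m$.

The density of $w$ on the shell is at most $Ce^{-R^2/4}$. Since $m\ge2$, summing over dyadic $R$ gives

$$
\sum_{R\ge\delta|G_0|/2}\kappa_R^3R^me^{-R^2/4}\le C\big(1+|G_0|^2/\delta\big).
$$

Hence $\mathbb E[|\tilde t-\lambda(w)||G|;A]\le Cr/\delta=o(\sqrt h)$.

Let $Y=\lambda(w)G$, so that $|Y|\le C\kappa$. Expanding $t=\tilde t/(1+\tilde t\langle g,G\rangle)$ on $A$ gives

$$
\frac vr=Y-\langle g,Y\rangle Y+\mathcal R,\qquad |\mathcal R|\le C|\tilde t-\lambda(w)||G|+Ch\kappa^3. \tag{4.7}
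$$

By (4.5), $\mathbb E[|\mathcal R|;A]=o(\sqrt h)$. Consequently

$$
\mathbb E\big[\,|vv^\top/r^2-YY^\top|\,;A\big]\le C\,\mathbb E\big[\sqrt h\,\kappa^3+|\mathcal R|/\delta\,;A\big]=o(1). \tag{4.8}
$$

Next we compute the moments of $Y$. The chord $c=\lambda(w)w$ is bounded and depends only on $w/|w|$, and $Y=\lambda(w)G_0+B^+c$. The law of $(G_0,w)$ and the event $A$ are invariant under orthogonal transformations of $G_0$. With $P_B$ the projection onto $\ker B$, this gives

$$
\mathbb E[Y;A]=B^+\mathbb E[c;A],\qquad \mathbb E[YY^\top;A]=\beta P_B+B^+\mathbb E[cc^\top;A](B^+)^\top,
$$

where

$$
\beta=\frac1{n-m}\,\mathbb E\Big[\frac{|c|^2|G_0|^2}{|w|^2};A\Big].
$$

By (2.3), dominated convergence and compactness of $\partial K$, we have $\mathbb E\langle\vartheta,c\rangle=b_1(\theta)+o(1)$ and $\mathbb E|c|^2=b_2(\theta)+o(1)$.

To evaluate $\beta$, write $w=(BB^\top)^{1/2}w_0$ with $w_0$ standard Gaussian. Condition on $G_0$ and on $w_0/|w_0|$, which determines $c$. If $m\ge3$, then $\mathbb E[|w_0|^{-2};|w_0|>\varepsilon]$ increases to $1/(m-2)$ as $\varepsilon\downarrow0$. If $m=2$, it equals $\log_+(1/\varepsilon)+O(1)$, and $\log(1/\delta)\sim\Lambda$. In both cases

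$$
\beta=\Lambda\big(b_2(\theta)+o(1)\big).
$$

Since $PJ^\top=0$ and $Pg=g$, we have $PB^+=g\vartheta^\top(BB^\top)^{-1}$. Both $P$ and $P_B$ equal $\Pi+O(\sqrt h)$. Therefore

$$
\begin{aligned}
P\,\mathbb E[Y;A]&=(b_1(\theta)+o(1))\,g,\\
P\,\mathbb E[YY^\top;A]&=\Lambda b_2(\theta)\Pi+o(\Lambda),\\
\mathbb E[|Y|^2;A]&=\big((n-m)\Lambda+1\big)b_2(\theta)+o(\Lambda).
\end{aligned}
$$

For every $m\geq2$ we have $1=(m-2)\Lambda+o(\Lambda)$. The three moment formulas now follow from (4.7) and (4.8).

Finally, on $A$ we have $F(x+v)/r=\vartheta+Jv/r+O(r\kappa^2)$ and $JY=c-\langle g,Y\rangle\vartheta$. By (4.5) and (4.7), $F(x+v)/r-(\vartheta+c)\to0$ in probability. Since $f(\vartheta+c)=1+o(1)$, also $\theta'-(\vartheta+c)\to0$ in probability. The last claim follows from (2.3). ∎

In the next lemma, $b$ and $b_2$ are evaluated at $\theta$, and the derivatives of $q$ and $\varphi$ at $z$.

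**Lemma 4.5.** *The following estimates hold.*

*(i) The variable $X=\log(h/h')$ satisfies $\mathbb EX^2\le C\gamma$ and*

$$
\mathbb EX=\gamma\Big(\frac{n-2}\tau\rho^2b_2+o(1)\Big).
$$

*(ii) We have $\mathbb E|z'-z|^2\le C\gamma$. For smooth $\varphi$ on $T$,*

$$
\mathbb E[\varphi(z')-\varphi(z)]=\gamma\Big(\frac{\rho^2b_2}2\Delta\varphi-\rho\, b\,\langle\nabla q,\nabla\varphi\rangle+\frac{(n-2)\rho^2b_2}{2\tau}\langle z,\nabla\varphi\rangle+o(1)\Big).
$$

*(iii) Let $\psi_\varepsilon(\rho)=\log\frac{\rho}{\rho+\varepsilon}$ with $0<\varepsilon\le1$. There is a random variable $X_\varepsilon\le\psi_\varepsilon(\rho')-\psi_\varepsilon(\rho)$ with $\mathbb EX_\varepsilon^2\le C\gamma$ and*

$$
\mathbb EX_\varepsilon\ge\gamma\Big(\frac\varepsilon{\rho+\varepsilon}|\nabla q|^2\big(b-\tfrac12b_2\big)-\frac{C\varepsilon\rho}{(\rho+\varepsilon)^2}-o(1)\Big),
$$

*where $C$ does not depend on $\varepsilon$.*

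*Proof.* By Lemma 4.3, the event $A^c$ contributes $O(\mathbb P(A^c)+h^{m/2})=o(\gamma)$ to the first two moments of $\log(h/h')$ and of $\log_+(r/r')$. The same holds for $|z'-z|$, which is bounded. On $A$, terms of size $O(h^{3/2}\kappa^3)$ have expectation $o(\gamma)$ by (4.5).

(i) On $A$ we have $|v|^2/h\le Ch\kappa^2=o(1)$, so $X=(1+o(1))|v|^2/(\tau h)$ and $X^2\le X$. Apply Lemma 4.4.

(ii) On $A$, (4.4) and $h'=h-|v|^2/\tau$ give

$$
z'-z=\frac r{\sqrt h}\Pi\xi+\frac{|v|^2}{2\tau h}z+O(h^{3/2}\kappa^3).
$$

The first two terms are $O(\sqrt h\,\kappa)$ and $O(h\kappa^2)$, respectively. Expand $\varphi$ to second order, and apply Lemma 4.4 and (4.2).

(iii) Let $H=\log(r'/r)$ on $A$, and $H=\min\{\log(r'/r),0\}$ on $A^c$. Put $X_\varepsilon=\psi_\varepsilon(\rho e^H)-\psi_\varepsilon(\rho)$. Since $\rho'\ge r'/h\ge\rho e^H$, the required upper bound on $X_\varepsilon$ holds. On $A$, (4.4) gives

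$$
H=-\langle g,\xi\rangle-\tfrac12\langle g,\xi\rangle^2+O(r\kappa^2+h^{3/2}\kappa^3)=O(\sqrt h\,\kappa).
$$

Hence $\mathbb EH^2\le C\gamma$, and Lemma 4.4 yields

$$
\mathbb E[H;A]=\gamma\Big(|\nabla q|^2\big(b-\tfrac12b_2\big)+O(\rho)+o(1)\Big).
$$

The first three derivatives of $H\mapsto\psi_\varepsilon(\rho e^H)$ are bounded by $1$. At $H=0$, the first two equal $\varepsilon/(\rho+\varepsilon)$ and $-\varepsilon\rho/(\rho+\varepsilon)^2$. The claim follows from Taylor's theorem, since $\varepsilon\rho/(\rho+\varepsilon)\le C\varepsilon\rho/(\rho+\varepsilon)^2$. ∎

### 4.3 The limit law

*Proof of Theorem 4.2.* Let $\gamma_j$ be the value of $\gamma$ at $x^j$, and let $\Gamma_k=\sum_{j<k}\gamma_j$. The sequence $(\gamma_j)$ is nonincreasing. Below we apply (SL) only to test functions that are polynomials with rational coefficients, and only to rational $\varepsilon$. We may therefore fix an outcome in $\Omega^*$ outside all the exceptional null sets.

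If $\Gamma_\infty$ were finite, then $\sum_j\log(h_j/h_{j+1})$ would converge, by (SL) and Lemma 4.5(i). This contradicts $h_k\to0$, so $\Gamma_k\to\infty$. Consider the probability measures

$$
\nu_k=\frac1{\Gamma_k}\sum_{j<k}\gamma_j\,\delta_{(z^j,\theta^j)}.
$$

They are supported in a common compact set. Let $\nu$ be a weak limit point, and $\pi$ its first marginal. By (4.2), $\pi$ is carried by $Z$, and $\rho$ may be replaced by $1-q(z)$ in the limit. In integrals over $Z$ we accordingly write $\rho=1-q$.

First, we show that $\nu=\pi\otimes\mu_K$. For polynomials $\varphi$ and $\chi$, summation by parts gives

$$
\Big|\sum_{j<k}\gamma_j\varphi(z^j)\big(\chi(\theta^{j+1})-\chi(\theta^j)\big)\Big|\le C+C\sum_{j<k}\gamma_j|z^{j+1}-z^j|.
$$

The right-hand side is $o(\Gamma_k)$ by (SL), because $\mathbb E_j|z^{j+1}-z^j|\le C\sqrt{\gamma_j}\to0$. Applying (SL) and the last claim of Lemma 4.4 to the sum on the left, we obtain

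$$
\int\varphi(z)\,(Q\chi-\chi)(\theta)\,d\nu=0.
$$

By density, this holds for all continuous $\varphi$ and $\chi$. For $\varphi\ge0$, the second marginal of $\varphi\nu$ is thus $Q$-invariant, and Proposition 2.2 shows that it is a multiple of $\mu_K$. Hence $\nu=\pi\otimes\mu_K$. The same proposition gives

$$
\int b_2\,d\mu_K=D_K,\qquad\int b\,d\mu_K=\frac m2D_K. \tag{4.9}
$$

Next, we show that $\pi(\partial Z)=0$. Since $\psi_\varepsilon\le0$, the partial sums of the variables $X_\varepsilon$ along the iterates are bounded above. By (SL), Lemma 4.5(iii) and (4.9),

$$
\frac{(m-1)D_K}2\int_Z\frac\varepsilon{\rho+\varepsilon}|\nabla q|^2\,d\pi\le C\int_Z\frac{\varepsilon\rho}{(\rho+\varepsilon)^2}\,d\pi.
$$

Let $\varepsilon\to0$. The integrand on the right is bounded and tends to zero everywhere, including where $\rho=0$. Thus $\int_{\partial Z}|\nabla q|^2d\pi=0$. As $\nabla q\neq0$ on $\partial Z$, the claim follows.

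We now identify $\pi$. The partial sums of $\varphi(z^{j+1})-\varphi(z^j)$ are bounded, and

$$
\nabla\log\omega=-\frac{m\nabla q}{\rho}+\frac{(n-2)z}{\tau}.
$$

By (SL), Lemma 4.5(ii) and (4.9),

$$
\int_Z\rho^2\omega^{-1}\operatorname{div}(\omega\nabla\varphi)\,d\pi=0
$$

for all polynomials $\varphi$, and hence for all smooth $\varphi$. The nonnegative distribution $u=\rho^2\omega^{-1}\pi$ therefore solves $\operatorname{div}(\omega\nabla u)=0$ in the interior of $Z$. By elliptic regularity, $u$ is a smooth function there.

Testing this equation with $\chi^2/(1+u)$, where $\chi$ has compact support in the interior of $Z$, and applying the Cauchy–Schwarz inequality gives

$$
\int_Z\chi^2|\nabla\log(1+u)|^2\,\omega\,dz\le4\int_Z|\nabla\chi|^2\,\omega\,dz.
$$

Take $\chi=0$ where $\rho\le\varepsilon$ and $\chi=1$ where $\rho\ge2\varepsilon$, with $|\nabla\chi|\le C/\varepsilon$. The right-hand side is then $O(\varepsilon^{m-1})$, which tends to zero. So $u$ is constant, and $\pi$ has density proportional to $\rho^{-2}\omega$. The limit point is unique, and $\nu_k\to\pi\otimes\mu_K$.

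Finally, we relate $\Gamma_k$ to $k$. By (SL) and Lemma 4.5(i),

$$
\frac{\log(1/h_k)}{\Gamma_k}\to\alpha:=\frac{(n-2)D_K}\tau\cdot\frac{\int_Z\omega\,dz}{\int_Z\rho^{-2}\omega\,dz}.
$$

Hence $\Gamma_{k+1}-\Gamma_k=\gamma_k=e^{-(\alpha+o(1))\Gamma_k}$. The increments of $e^{\alpha_1\Gamma_k}$ therefore tend to infinity if $\alpha_1>\alpha$, and to zero if $0<\alpha_1<\alpha$. It follows that $\Gamma_k\sim\alpha^{-1}\log k$ and $h_k=k^{-1+o(1)}$, and that

$$
\sum_{j<k}\gamma_j\varphi(z^j,\theta^j)=\Big(\frac1\alpha\int\varphi\,d(\pi\otimes\mu_K)+o(1)\Big)\log k.
$$

If $m\ge3$, then $h_j=(m-2)\gamma_j$, which proves the theorem. If $m=2$, then $h_j=(2+o(1))\gamma_j/\log j$, and summation by parts replaces $\log k$ by $2\log\log k$. ∎

**Remark 4.6.** The constant in Theorem 3.3 decreases to zero with $\tau$. On a ridge, the constant for $\varphi=1$ tends to infinity both as $\tau\to\infty$ and as $\tau\to0$, so there is an optimal time step.

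Indeed, this constant is a fixed multiple of $\tau\langle\rho^{-2}\rangle_\omega$, where $\langle\cdot\rangle_\omega$ is the average over $Z$ with weight $\omega$. The first limit follows from $\rho\le1$. For the second, the identity $\int_Z\operatorname{div}(\omega z)\,dz=0$ gives

$$
2m\langle\rho^{-1}\rangle_\omega\ge\frac{n-2}{\tau}\langle|z|^2\rangle_\omega.
$$

The last average increases as $\tau$ decreases, so $\langle\rho^{-2}\rangle_\omega\ge\tau^{-2}/C$ for $\tau\le1$.

### 4.4 Ridges of codimension one

When $m=1$, the rare steps that run almost parallel to the ridge determine the rate.

**Theorem 4.7.** *Let Assumption 4.1 hold with $m=1$. Then $h_k=k^{-2+o(1)}$ almost surely on $\Omega^*$.*

*Proof.* We use the notation of Section 4.1, and expectations refer to the localised process of Section 3.1.

Since $|v|\le C\min\{\sqrt h,\,h/|d_N|\}$ and $\mathbb P(|d_N|\le t)\le Ct$, we have $\mathbb E|v|^2\le Ch^{3/2}$. For fixed $0<\alpha<1/2$, Lemma 4.3 then gives

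$$
\mathbb E(h/h')^\alpha-1\le C\,\mathbb E|v|^2/h+\mathbb E[(h/h')^\alpha;\,h'\le h/2]\le C\sqrt h.
$$

Therefore $\mathbb Eh_k^{-\alpha}=O(k)$.

For the converse, fix a small $\varepsilon>0$ and consider the directions $d$ with

$$
\big|Jd+F(x)/\sqrt h\big|\le\varepsilon\sqrt h,\qquad\langle g,d\rangle\le-|g|/2.
$$

The first condition places the component of $d$ normal to $\ker J$ in an interval of length at least $\varepsilon\sqrt h$, within $O(\sqrt h)$ of zero. Given that component, the second condition has probability bounded below, since $g\in\ker J$. These directions thus have probability at least $\varepsilon\sqrt h/C$.

For such a direction, let $v_0=\varepsilon\sqrt h\,d$, and let $M(v)=f_x(F(x)+Jv)-r+\langle g,v\rangle$. By (4.2), $r+\sqrt h|g|\ge h/C$. For small $\varepsilon$ it follows that

$$
M(v_0)\le-\varepsilon r-\tfrac12\varepsilon\sqrt h|g|+C\varepsilon^2h\le-\varepsilon h/C_1,
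$$

with $C_1$ independent of $\varepsilon$. Since $M$ is convex and $M(0)=0$, we have $M(tv_0)/t\le M(v_0)$ for $0<|t|\le1$. For these $t$, (4.3) gives

$$
\frac{V(x+tv_0)-V(x)+t^2|v_0|^2/\tau}{t}\le-\frac{\varepsilon h}{C_1}+C\varepsilon^2h<0.
$$

Hence a root exists, and every root gives a step longer than $\varepsilon\sqrt h$. With $\varepsilon$ now fixed, we obtain $\mathbb Eh'\le h-h^{3/2}/C$. Jensen's inequality then gives $\mathbb Eh_k=O(k^{-2})$.

Apply Markov's inequality and the Borel–Cantelli lemma to both moment bounds along $k=2^i$. Since $h_k$ is monotone, almost surely $k^{-1/\alpha-o(1)}\le h_k\le k^{-2+o(1)}$. Let $\alpha\uparrow1/2$. ∎

## 5 Examples

All limits below hold almost surely on $\Omega^*$.

### 5.1 Rosenbrock functions

One of the test problems in [15] is Nesterov's second nonsmooth Chebyshev–Rosenbrock function [6],

$$
V(x)=\tfrac14|x_1-1|+\big|x_2-2|x_1|+1\big|.
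$$

At the minimiser $(1,1)$ we have $f(u)=\frac14|u_1|+|u_2-2u_1|$, so $K$ is a parallelogram of area $8$. Theorem 3.3 gives

$$
kV(x^k)\to\frac{\pi\tau}{16}.
$$

Nesterov's first nonsmooth function is

$$
V(x)=\tfrac14(x_1-1)^2+\sum_{i<n}|x_{i+1}-2x_i^2+1|.
$$

After a linear change of variables in the argument of the gauge, it satisfies Assumption 4.1 at $(1,\dots,1)$ with $m=n-1$. Its error is therefore $k^{-2+o(1)}$ for $n=2$. Its cumulative error grows like $\log\log k$ for $n=3$, and like $\log k$ for $n\ge4$.

### 5.2 Norms and sparse regularisation

For $V(x)=|x|$, Theorem 3.3 gives $kV(x^k)\to n\tau/4$. For $V(x)=\|x\|_\infty$ on $\mathbb R^3$, it gives

$$
kV(x^k)\to\frac{\pi\tau}4\operatorname{cap}\big([0,1]^3\big)\approx0.519\,\tau,
$$

where we used the numerical value $0.6607$ for the capacity of the unit cube [11].

Finally, let $V=E+\alpha\|\cdot\|_1$ with $E\in C^3$ and $\alpha>0$, and let $I\neq\emptyset$ index the zero coordinates of a local minimiser $x^*$. Suppose that $|\partial_iE(x^*)|<\alpha$ for $i\in I$, and that $\nabla^2E(x^*)$ is positive definite on the remaining coordinates. Our results apply with $m=|I|$ and

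$$
f(y)=\sum_{i\in I}\big(\alpha|y_i|+\partial_iE(x^*)\,y_i\big).
$$

The number of zeros in the solution thus decides which row of the table in Section 1.4 applies.

## 6 Conclusion

Near a regular sharp minimiser or a nondegenerate ridge, the randomised Itoh–Abe method converges at a polynomial rate set by the dimension of the subdifferential. When this dimension is at least two, the iterates sample the equilibrium measure of the polar body, and the rate constant involves the ratio of its capacity to its volume.

On ridges, our constants and limit laws concern error-weighted averages along the trajectory, and for $m=1$ we determine only the exponent. The law of the rescaled error at a single late iteration remains open in these cases. So does the limit law for nonuniform directions or nonregular minimisers.

## References

1. Benning, M., Riis, E.S., Schönlieb, C.-B.: Bregman Itoh–Abe methods for sparse optimisation. arXiv:1908.04583 (2019)
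2. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
3. Davis, D., Drusvyatskiy, D., Jiang, L.: Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632 (2023)
4. Dieker, A.B., Vempala, S.: Stochastic billiards for sampling from the boundary of a convex set. arXiv:1410.5775 (2014)
5. Ehrhardt, M.J., Riis, E.S., Ringholm, T., Schönlieb, C.-B.: A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method. arXiv:1805.06444 (2018)
6. Gürbüzbalaban, M., Overton, M.L.: On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Anal. **75**, 1282–1289 (2012)
7. Kurtz, T.G.: Averaging for martingale problems and stochastic approximation. In: Applied Stochastic Analysis, pp. 186–209. Springer, Berlin (1992)
8. Lamberton, D., Pagès, G.: Recursive computation of the invariant distribution of a diffusion. Bernoulli **8**, 367–405 (2002)
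9. Landkof, N.S.: Foundations of Modern Potential Theory. Springer, Berlin (1972)
10. Lewis, A.S.: Active sets, nonsmoothness, and sensitivity. SIAM J. Optim. **13**, 702–725 (2002)
11. Mascagni, M., Simonov, N.A.: The random walk on the boundary method for calculating capacitance. J. Comput. Phys. **195**, 465–473 (2004)
12. Mifflin, R.: Semismooth and semiconvex functions in constrained optimization. SIAM J. Control Optim. **15**, 959–972 (1977)
13. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**, 527–566 (2017)
14. Palmieri, A., Rinaldi, F., Shashaani, S.: Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408 (2026)
15. Riis, E.S., Ehrhardt, M.J., Quispel, G.R.W., Schönlieb, C.-B.: A geometric integration approach to nonsmooth, nonconvex optimisation. arXiv:1807.07554 (2018)
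16. Schreiber, S.J., Benaïm, M., Atchadé, K.A.S.: Persistence in fluctuating environments. J. Math. Biol. **62**, 655–683 (2011)
17. Shapiro, A.: On a class of nonsmooth composite functions. Math. Oper. Res. **28**, 677–692 (2003)
18. Williams, D.: Probability with Martingales. Cambridge University Press, Cambridge (1991)
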